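# Lower Bounds and Nearly Optimal Algorithms for Distributed Stochastic Optimization with Arbitrary All-Reduce Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-parallel training usually runs on workers that sample from one distribution and synchronize by all-reduce. He, Huang, Chen, Yin and Yuan showed that unbiased and contractive compressors cannot, in the worst case, improve on uncompressed communication, and they called for new compressor properties. We determine how much any compressor can achieve in the data-parallel setting.

For smooth, strongly convex objectives with condition number $\kappa$ in high dimension $d$, running $s$ times faster than a single worker costs $\tilde\Theta(d\min\{s,\sqrt\kappa\})$ bits. The lower bound holds once $s$ exceeds a polylogarithmic threshold. It allows arbitrary randomized algorithms, local steps, encodings and aggregation rules. The upper bound holds whenever the run lasts at least $\kappa^{2/3}$ rounds. In particular, a fixed number of workers can obtain linear speedup with communication that depends only polylogarithmically on $\kappa$, which neither unbiasedness nor contraction can guarantee. Our algorithm uses a compressor with exactly Gaussian error, which each worker decodes with the help of its own gradients.

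## 1 Introduction

The purpose of distributing stochastic optimization over $n$ workers is to finish up to $n$ times sooner. The price is communication. In data centers, workers typically draw samples from a common distribution and exchange gradients through all-reduce, which delivers the same sum to everyone. Compressors such as PowerSGD [15] are designed for this primitive. A simple alternative is to use large batches and send uncompressed gradients less often.

He et al. [1] studied the limits of compression for unbiased and contractive compressors. Let $S=\sigma^2/(\mu\epsilon)$ be the sample complexity of one worker, and let $\rho$ be the compression ratio ($1+\omega$ or $1/\delta$ in their notation). They proved that $\tilde\Theta(S/n+\rho\sqrt\kappa)$ rounds are necessary and sufficient. This amounts to $d\sqrt\kappa$ transmitted numbers, the cost of the large-batch alternative. They also observed that the known improvements need independent compressors, which all-reduce does not support.

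Their lower bound uses the worst compressor in each class, restricts the algorithm to be zero-respecting, and gives different workers different objectives. It therefore leaves two questions open:

- *With identically distributed workers and the best possible compressor, how many bits must pass through all-reduce to obtain a given speedup?*
- *Is there a compressor property that provably beats large-batch training in this setting?*

**Table 1.** Rounds needed by identically distributed workers at compression ratio $\rho$, with logarithmic factors omitted. L.B. stands for lower bound.

| Method | Compressor | Rounds |
|---|---|---|
| **L.B. (Corollary 1)** | arbitrary | $S/n+\sqrt\kappa+\min\{S,\sqrt{\rho S},\rho\sqrt\kappa\}$ |
| L.B. (Proposition 1) | worst unbiased or contractive | $\min\{S,\rho\sqrt\kappa\}$ |
| Single worker [26] | no communication | $S+\sqrt\kappa$ |
| Large-batch accelerated SGD [26] | none | $S/n+\rho\sqrt\kappa$ |
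| NEOLITHIC [1] | unbiased or contractive | $S/n+\rho\sqrt\kappa$ |
| **DYNAMO (Theorem 2)**, for $S\ge\rho$ | side-informed Gaussian | $S/n+\sqrt{\rho S}+\kappa^{2/3}$ |

### 1.1 Main Results

- We prove that an $s$-fold speedup requires $\tilde\Omega(d\min\{s,\sqrt\kappa\})$ bits. This holds even if the aggregator sees every stochastic gradient for free. For speedups above $\sqrt\kappa$, no compressor improves on large-batch training by more than logarithmic factors.

- We propose DYNAMO (**Dy**adic **N**oise-**A**dapted **Mo**mentum). Up to logarithmic factors, it obtains an $s$-fold speedup with $sd$ bits in total. For $s<\sqrt\kappa$, this saves a factor $\sqrt\kappa/s$.

- We show that unbiasedness or contraction alone cannot guarantee this saving for zero-respecting algorithms, even with identical data.

These results determine the minimax number of rounds at a given bandwidth up to logarithmic factors, except in one parameter window. In that window a gap of at most $\kappa^{1/6}$ remains (Corollary 2).

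### 1.2 Related Work

**Communication compression.** Independent unbiased compressors reduce the uplink cost when a server receives each message separately [2]. Gao et al. [3] combine error feedback with acceleration. Iosub and Levy [4] keep the compression parameter out of the leading term when each sample is smooth and can be queried twice. These results do not charge for what the workers receive. Our model does.

**Lower bounds.** The closest results are those of Woodworth et al. [7] and Tyurin [6]. Woodworth et al. show that, when the number of synchronizations is limited, either a single worker or large-batch accelerated SGD is nearly optimal. We limit bits instead and find a third regime. Tyurin proves limited scalability for non-convex problems under random sparsification. A geometric mean of sampling and communication costs also appears in the non-convex analysis of [5].

Bit lower bounds are known for optimization [8, 9], estimation [10], one-way linear algebra [11] and separately quantized gradients [12]. To our knowledge, none of them grows with $\kappa$ for identically distributed workers. We borrow the rarely informative oracle from [7, 13], and the gradual exposure of a random matrix from query lower bounds such as [14].

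**Side information and exact error distributions.** Quantizers that use the receiver's own vector appear in [16, 17], and compressors with exactly Gaussian error in [18]. Our module combines both properties through the sampling-and-hashing method of [19, 20]. The coding method is theirs. Our contribution is an optimizer that works at the very low rates it permits.

**Correlated noise and Hamiltonian methods.** Dyadic aggregation comes from differential privacy [21], and gradient descent with such correlated noise is studied in [22]. Matching friction to noise is the fluctuation–dissipation principle [27]. Our analysis uses the change of variables behind Jarzynski's identity [23], the classical virial identity, and randomized midpoints [24]. See [25] for acceleration by Hamiltonian dynamics with exact gradients.

## 2 Problem and Assumptions

There are $n$ workers, who minimize a common function $f:\mathbb R^d\to\mathbb R$ starting from $x^{(0)}=0$.

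**Notations.** We write $\kappa=L/\mu$, $S=\sigma^2/(\mu\epsilon)$ and $\Lambda=\ln(2n\kappa)$. The letters $c,C$ denote positive universal constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in $n,d,\kappa,S$ and $L\Delta_x/\epsilon$.

### 2.1 Problem Setup

**Assumption 1 (Function class).** The function $f$ is $L$-smooth and $\mu$-strongly convex, and it has a minimizer with $\|x^\star\|^2\le\Delta_x$.

**Assumption 2 (Gradient oracle).** A query at $x$ returns $O(x;\zeta)$ for a fresh independent seed $\zeta$, where $\mathbb E\,O(x;\zeta)=\nabla f(x)$ and $\mathbb E\|O(x;\zeta)-\nabla f(x)\|^2\le\sigma^2$.

We prove the lower bound for a broad class of algorithms and the upper bound within a narrow subclass.

**Definition 1 (Broadcast algorithms).** The workers share an unlimited random string. Round $t$ has two parts.

1. Each worker queries the oracle once. Its query point may depend on its own past answers, the past broadcasts and the shared string.
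2. One string of $B_t\ge0$ bits is delivered to all workers. Its length depends only on past broadcasts and the shared string. Its content is an arbitrary function of everything that all workers have seen.

The output is also an arbitrary function of everything that all workers have seen.

**Definition 2 (All-reduce algorithms).** An all-reduce algorithm is a broadcast algorithm in which each broadcast is the sum, modulo $2^{B_t}$, of integers chosen by the individual workers. Worker 1 computes the output.

Workers can concatenate messages by writing into disjoint bit positions. We treat all-reduce as a primitive, so workers do not see partial sums.

### 2.2 Complexity Metric

An algorithm *solves the problem with $T$ rounds and $M$ bits* if it always stops within $T$ rounds with $\sum_tB_t\le M$, and
$$\mathbb P\big(f(\hat x)-f^\star\le\epsilon\big)\ge 2/3$$
for every instance satisfying Assumptions 1 and 2. Its *speedup* is $S/T$.

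The algorithm has *bandwidth* $B$ if $B_t\le B$ for all $t$. We take $\log_2(n+1)\le B\le d$ and set $\rho=d/B$.

## 3 Lower Bounds

### 3.1 Arbitrary Compressors

**Theorem 1.** Let $\kappa\ge C\Lambda^4$, $d\ge Cn\kappa^2$ and $\epsilon\le\mu\Delta_x/4$. If a broadcast algorithm solves the problem with $T$ rounds and $M$ bits, then the following hold (proof in Appendices A.1–A.4).

(a) $T\ge c\,(S/n+\sqrt\kappa/\Lambda^2)$.

(b) If $T\le S/s$ for some $s\ge C\Lambda^4$, then
$$M\ \ge\ c\,\Lambda^{-6}\,d\,\min\{s,\sqrt\kappa\}.$$

Taking $s=S/T$ and $M=BT$ gives a bound on rounds.

**Corollary 1.** Under the same conditions, every broadcast algorithm of bandwidth $B$ needs
$$T=\tilde\Omega\Big(\frac Sn+\sqrt\kappa+\min\big\{S,\ \sqrt{\rho S},\ \rho\sqrt\kappa\big\}\Big).$$

**Idea of the proof.** The minimizer is spread over vectors $U^je$ with $|j|\lesssim k$, where $U$ is a random rotation of $\mathbb R^d$. We split the run into windows, each containing somewhat fewer than $d$ broadcast bits and few informative answers per worker. If the broadcasts of a window are fixed in advance, the workers act separately and can uncover only short chains $v,Uv,U^2v,\dots$. The probability of an exception is exponentially small, so we can take a union bound over all broadcasts. Reaching depth $k$ therefore takes $\tilde\Omega(k)$ windows.

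### 3.2 Unbiased and Contractive Compressors

The rate $\sqrt{\rho S}$ cannot be guaranteed by the properties studied in [1]. Consider the compressor that transmits every worker's vector when a shared coin of probability $1/\rho$ succeeds, and transmits zero otherwise. It is $1/\rho$-contractive. After scaling by $\rho$, it is $(\rho-1)$-unbiased.

**Proposition 1.** Let $\kappa\ge C\Lambda^4$, $d\ge\sqrt\kappa$ and $\epsilon\le\mu\Delta_x/4$. With this compressor, every zero-respecting algorithm in the sense of [1] needs $T\ge c\Lambda^{-2}\min\{S,\rho\sqrt\kappa\}$ rounds, even when all workers hold the same function.

The proof, in Appendix A.5, adapts the arguments of [1, 7].

## 4 DYNAMO: A Nearly Optimal Algorithm

The algorithm uses $s\le n$ workers and leaves the others idle. It keeps all $s$ workers at the same point while sending only a few bits per step.

### 4.1 Side-Informed Gaussian Compression

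Worker $i$ holds an input $a_i$, together with an estimate $m_i$ of the inputs' common mean. The module SGC gives all workers the same Gaussian perturbation of $\bar a=\frac1s\sum_ia_i$.

Let $\phi$ be the density of $\mathcal N(0,s\vartheta I)$. For each call and each sender $i$, the shared string provides a fresh Poisson process $\Pi_i$ on $\mathbb R^d\times(0,\infty)$ with Lebesgue intensity. Each point carries an independent infinite string of fair bits, its *label*.

> **Algorithm 1: SGC**, with public parameters $V,\vartheta,\delta$
>
> 1. Worker $i$ announces $q_i=\lceil(\|a_i-m_i\|+12\sqrt V)^2/(s\vartheta)\rceil$.
> 2. Worker $i$ selects the point $(Z_i,t_i)\in\Pi_i$ that minimizes $t/\phi(z-a_i)$. It announces the first $\lceil\log_2(e^{q_i}/\delta^2)\rceil$ bits of that point's label.
> 3. Worker $j$ decodes $Z_i$ as the unique point of $\Pi_i$ with this label prefix and with $t/\phi(z-m_j)\le e^{q_i}/\delta$. If there is no unique such point, it uses $0$.
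> 4. Return $\frac1s\sum_iZ_i$.

**Lemma 1 (SGC property).** Fix the inputs and let $\delta\le1/2$ (proof in Appendix B.1).

(a) The selected points do not depend on $m_1,\dots,m_s$, and $\frac1s\sum_iZ_i\sim\mathcal N(\bar a,\vartheta I)$.

(b) Suppose that every $m_j$ is within $6\sqrt V$ of one point $a^\circ$. Then all workers decode correctly with probability at least $1-2s^2\delta$, and the total length of the label prefixes is
$$O\Big(s\ln\frac1\delta+\frac1\vartheta\Big(V+\frac1s\sum_i\|a_i-a^\circ\|^2\Big)\Big).$$

The cost depends on the disagreement between workers and not on $\|a^\circ\|$. The workers thus pay to reconcile their sampling noise, but not to transmit the gradient itself.

### 4.2 The DYNAMO Algorithm

Let $N=2^{J-1}$. The dyadic subintervals of $\{0,\dots,N-1\}$ form a binary tree, and each time $t$ lies in $J$ nodes. For a node $I$, let $\mathrm{dep}(I)$ be its number of strict ancestors. Let $I^-$ be its left sibling, with $I^-=\emptyset$ if it has none. A *batch gradient* is the average of $b$ oracle answers at one point.

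> **Algorithm 2: DYNAMO**, with input $x_{\rm in}$ and parameters $J,h,b,\vartheta$
>
> Draw $x_0\sim\mathcal N(x_{\rm in},h^2\vartheta I)$ from the shared string. For $t=0,\dots,N-1$:
>
> 1. Worker $i$ computes a batch gradient $\tilde g_{i,t}$ at $x_t$.
> 2. For each node $I$ that starts at $t$, obtain $W_I$ from SGC with inputs
> $$a_i=-h\,\mathrm{dep}(I)\sum_{r\in I^-}g_{i,r}-\mathbf 1\{I=\{t\}\}\,\tfrac{hJ}2\,\tilde g_{i,t}.$$
> 3. Set $v_t=\sum_{I\ni t}W_I$ and $x_{t+1}=x_t+hv_t$.
> 4. Draw a shared $\tau_t$ uniformly from $[0,1]$. Obtain $D_t$ from SGC with inputs $a_i=\frac{hJ}2\tau_t(1-\tau_t)\tilde g_{i,t}$.
> 5. Worker $i$ computes a batch gradient $g_{i,t}$ at $y_t=x_t+h(\tau_tv_t+D_t)$.
>
> Return $\bar x=\frac1N\sum_{t<N}x_t$.

**Side information.** The call for node $I$ uses $V=2|I|h^2J^2\sigma^2/b$. The call in step 4 uses the same formula with $|I|=1$. Whenever a worker computes a batch gradient, it also computes $\lceil8\ln(1/\delta)\rceil$ spare ones at the same point. These give that many spare copies of each input $a_i$. The worker takes $m_i$ to be a spare copy that lies within $4\sqrt V$ of more than half of the spare copies, or $0$ if there is none.

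**Why the errors do not accumulate.** Every call injects noise of energy $\theta=d\vartheta$, so an analysis by second moments would charge about $N\theta$. The velocity $v_t$ is, up to a correction, the sum of $J$ momentum buffers, each of which starts from an independent Gaussian. The dynamics of the position and all buffers nearly preserve both energy and volume. A Gaussian has the least energy among distributions of given entropy. As a result, the buffers can pass only $O(J\theta)$ of their energy to the objective.

### 4.3 Multi-Stage DYNAMO

Let $c_0$ be a small universal constant. Take the smallest $J\ge2$ with $N^3\ge J^4\kappa^2/c_0$, so that $J=O(\ln 2\kappa)$ and $N=\tilde O(\kappa^{2/3})$. Given a bound $\Delta$ on the expected initial gap, set
$$h=\frac{12}{N\sqrt\mu},\qquad \theta=d\vartheta=\frac{c_0\Delta}{J^2},\qquad b=1+\Big\lceil\frac{J^3\sigma^2}{c_0\,s\mu N\Delta}\Big\rceil.\tag{1}$$
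Start with $x_{\rm in}=0$ and $\Delta=L\Delta_x/2$. After each run of Algorithm 2, set $x_{\rm in}=\bar x$ and multiply $\Delta$ by $1-\frac1{40J}$. Stop when $\Delta\le\epsilon/10$.

## 5 Convergence Analysis

### 5.1 Strongly-Convex Scenario

**Theorem 2.** For every integer $1\le s\le n$ and every bandwidth $B$, multi-stage DYNAMO is an all-reduce algorithm that solves the problem with
$$M=\tilde O\big(s(d+\kappa^{2/3})\big)\ \text{bits},\qquad T=\tilde O\Big(\frac Ss+\kappa^{2/3}\Big)+\frac MB\ \text{rounds}$$
(proof in Appendices B.2 and B.3).

Large-batch accelerated SGD uses $\tilde O(d\sqrt\kappa)$ bits and $\tilde O(S/n+\sqrt\kappa)$ queries per worker (Appendix B.4). Together with Theorem 1, this gives the main conclusion.

**Corollary 2.** Assume the conditions of Theorem 1. The following statements hold both for all-reduce algorithms and for broadcast algorithms.

(a) Let $C\Lambda^4\le s\le n$ and $S/s\ge\kappa^{2/3}$. Finishing within $S/s$ rounds requires $\tilde\Omega(d\min\{s,\sqrt\kappa\})$ bits. Finishing within $\tilde O(S/s)$ rounds is possible with $\tilde O(d\min\{s,\sqrt\kappa\})$ bits.

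(b) At bandwidth $B$, the minimax number of rounds is
$$\tilde\Theta\Big(\frac Sn+\sqrt\kappa+\min\big\{S,\ \sqrt{\rho S},\ \rho\sqrt\kappa\big\}\Big),$$
except possibly when both $\rho<S<\rho\kappa$ and $S/n+\sqrt{\rho S}<\kappa^{2/3}$. In that case the upper and lower bounds differ by a factor $\tilde O(\kappa^{1/6})$.

*Proof.* For (a), use DYNAMO if $s\le\sqrt\kappa$ and large batches otherwise. For (b), use one worker if $S\le\rho$, and large batches if $S\ge\rho\kappa$. Between these values, use DYNAMO with $s=\min\{n,\lceil\sqrt{S/\rho}\rceil\}$. ∎

**Remark 1 (Frequent short messages).** A substantial speedup requires $\tilde\Omega(\sqrt\kappa)$ synchronizations [7]. DYNAMO synchronizes at least this often, but all of its messages together are as long as $\tilde O(s)$ gradients. It only concatenates messages. Hence, for $s\le\sqrt\kappa$ in Corollary 2(a), aggregation inside the network saves at most logarithmic factors.

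### 5.2 Generally-Convex Scenario

**Corollary 3.** For smooth convex functions, Theorems 1 and 2 and their corollaries hold with $\kappa=L\Delta_x/\epsilon$ and $S=\sigma^2\Delta_x/\epsilon^2$.

*Proof.* For the lower bounds, use the instances with $\mu=4\epsilon/\Delta_x$. For the upper bounds, minimize $f(x)+\epsilon\|x\|^2/(2\Delta_x)$ to accuracy $\epsilon/2$. ∎

## 6 Conclusion

For identically distributed workers and all-reduce, a speedup $s$ costs $\tilde\Theta(d\min\{s,\sqrt\kappa\})$ bits. Above $s=\sqrt\kappa$, the barrier of [1] holds for every compressor. Below it, Gaussian errors and side information overcome the barrier by the largest possible factor, up to logarithms.

Our results are information-theoretic. We do not know an efficient implementation of SGC, and we have not optimized the logarithmic factors. It remains open whether the term $\kappa^{2/3}$ can be replaced by $\sqrt\kappa$, which would close the window in Corollary 2(b).

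## Appendix A: Lower Bounds

### A.1 Exposing a Random Rotation

Let $U$ be a Haar-distributed orthogonal $d\times d$ matrix. An *exposure* reveals $U$ on a growing subspace $\mathcal D$, called the domain. It proceeds in batches, and each batch is a finite set of vectors determined by the data revealed so far.

- A *forward* batch reveals $Ux$ for each of its vectors $x$, and adds $x$ to $\mathcal D$.
- A *backward* batch reveals $U^\top x$ for each of its vectors $x$, and adds $U^\top x$ to $\mathcal D$.

By Haar invariance and induction, given the revealed data, $U|_{\mathcal D^\perp}$ is a uniformly random isometry onto $(U\mathcal D)^\perp$.

Consider a run of consecutive batches. Let $\mathcal D_a$ be the orthogonal complement of the domain before batch $a$ within the domain after it. Put $\mathcal V=\bigoplus_a\mathcal D_a$ and $K=P_{\mathcal V}U|_{\mathcal V}$, where $P$ denotes orthogonal projection. Order the batches by $\prec$ as follows: first the backward batches from latest to earliest, then the forward batches from earliest to latest.

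**Lemma 2.** Suppose that always $\dim\mathcal D\le Q\le d/2$. Condition on the data revealed before the run. With probability at least $1-2\cdot81^Qe^{-d\eta^2/256}$, there is an operator $K_0$ on $\mathcal V$ with
$$\|K_0\|\le1,\qquad\|K-K_0\|\le\eta,\qquad K_0\mathcal D_a\subseteq\bigoplus_{a'\succ a}\mathcal D_{a'}\ \text{ for all }a.$$

*Proof.* Let $P_a$ project onto $\mathcal D_a$, and let $P_{\le a}$ project onto the batches of the run up to time $a$. The sum of the blocks $P_{a'}UP_a$ with $a'\preceq a$ equals $E_F+E_B$, where
$$E_F=\sum_{a\text{ forward}}P_{\le a}UP_a,\qquad E_B=\sum_{a\text{ backward}}P_aUP_{\le a}.$$
Build an orthonormal basis $(w_t)$ of $\mathcal V$ in order of exposure. In a forward batch, choose all its $w_t$ first and then reveal the vectors $Uw_t$ one at a time. In a backward batch, choose all its $Uw_t$ first and then reveal the $w_t$.

Fix unit vectors $y,z\in\mathbb R^Q$. In this basis, padded with zeros,
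$$y^\top E_Fz=\sum_{t\text{ forward}}z_t\langle Uw_t,\chi_t\rangle,$$
where $\chi_t$ is the sum of $y_{t'}w_{t'}$ over the batches up to and including that of $t$. The vector $\chi_t$ has norm at most $1$ and is known before $Uw_t$ is revealed. Given the past, $Uw_t$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. The conditional moment generating function of $\langle Uw_t,\chi_t\rangle$ is therefore at most $e^{\lambda^2/d}$, and
$$\mathbb P(y^\top E_Fz>\eta/8)\le e^{-d\eta^2/256}.$$
A union bound over two $1/4$-nets of size $9^Q$ gives $\|E_F\|\le\eta/4$, except with probability $81^Qe^{-d\eta^2/256}$. The same argument applies to $E_B$. Take $K_0=(K-E_F-E_B)/(1+\eta/2)$. ∎

We will use repeatedly that $\|K^j-K_0^j\|\le j\|K-K_0\|$ for operators of norm at most $1$.

### A.2 The Hard Instance

Let $r=\lceil C_1\Lambda\rceil$ for a large constant $C_1$. Let $k$ be an integer with $24r^2\le k\le\sqrt\kappa/2^9$, and put $Q=128nk$. The hypothesis on $d$ gives $d\ge Cnk^4$. Fix a unit vector $e$ and set
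$$\ell=2^{14}\mu k^2,\qquad\beta^2=8\epsilon/\ell,\qquad a=4\sqrt k\,\beta.$$
Let $\psi$ be the Huber function
$$\psi(y)=\begin{cases}\frac\ell2\|y\|^2,&\|y\|\le\beta,\\ \ell\beta\|y\|-\frac\ell2\beta^2,&\text{otherwise}.\end{cases}$$
It is convex and $\ell$-smooth, and $\|\nabla\psi\|\le\ell\beta$. Define
$$f_U(x)=\frac\mu2\|x\|^2+\psi(x-Ux-ae).$$
This function is $\mu$-strongly convex, and its smoothness constant is at most $\mu+4\ell\le L$.

The gradient of the second term has squared norm at most $4\ell^2\beta^2=2^{19}k^2\mu\epsilon$. Let $p=\min\{1,2^{19}k^2/S\}$. The oracle draws a coin $z\sim\mathrm{Bernoulli}(p)$ and returns
$$\mu x+\frac zp(I-U)^\top\nabla\psi(x-Ux-ae).$$
It satisfies Assumption 2. We call a query *informative* if $z=1$. Its answer is then determined by $x$, $Ux$, $U^\top x$ and $U^\top e$.

Call $U$ *good* if $|\langle e,U^je\rangle|\le1/(300k)$ for $1\le j\le128k$. To bound the probability of this event, expose $e,Ue,\dots,U^{128k-1}e$ forward, one at a time, and apply Lemma 2 with $\eta=1/(300k)$. The range of $K_0$ is orthogonal to $e$, so
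$$|\langle e,U^je\rangle|=|\langle e,(K-K_0)U^{j-1}e\rangle|\le\eta.$$
Hence $U$ is good with probability at least $0.99$.

**Lemma 3.** If $U$ is good, then $f_U$ satisfies Assumption 1, and every $x$ with $f_U(x)-f_U^\star\le\epsilon$ satisfies
$$\max\big\{|\langle x,U^ke\rangle|,\ |\langle e,U^kx\rangle|\big\}>\frac{\|x\|}{224\sqrt k}.\tag{2}$$

*Proof.* Write $u_j=U^je$ and $k'=128k$. Any $k'$ consecutive vectors $u_j$ have Gram matrix at most $2I$.

The point $x^\circ=a\sum_{j=0}^{k'-1}(1-j/k')u_j$ has residual
$$x^\circ-Ux^\circ-ae=-\frac a{k'}\sum_{j=1}^{k'}u_j,$$
whose squared norm is at most $2a^2/k'=\beta^2/4$. Also $\frac\mu2\|x^\circ\|^2\le\mu a^2k'=\ell\beta^2/8$. Thus $f_U^\star\le\ell\beta^2/4=2\epsilon$, and $\|x^\star\|^2\le4\epsilon/\mu\le\Delta_x$. An $\epsilon$-solution has $f_U(x)\le3\epsilon$, so $\|x\|\le\sqrt{6\epsilon/\mu}\le28\sqrt k\,a$.

Suppose that (2) fails for an $\epsilon$-solution $x$. Then $|\langle x,u_{\pm k}\rangle|\le a/8$. The vector $w=\sum_{j=-k+1}^ku_j$ has $\|w\|\le2\sqrt k$ and $\langle e,w\rangle\ge3/4$. By telescoping,
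$$\langle x-Ux-ae,w\rangle=\langle x,u_k\rangle-\langle x,u_{-k}\rangle-a\langle e,w\rangle\le-a/2.$$
The residual of $x$ therefore has norm at least $a/(4\sqrt k)=\beta$. This gives $f_U(x)\ge\ell\beta^2/2=4\epsilon$, a contradiction. ∎

### A.3 Few Windows Do Not Suffice

Divide the rounds into consecutive cells of $\lceil1/p\rceil$ rounds. Subdivide each cell into *windows*. A window ends when its cell ends, or at the first round in which its broadcasts total more than $d/(10^4r^2)$ bits. The number of windows is at most
$$m=\big\lfloor\min\{T,\ pT+1+10^4r^2M/d\}\big\rfloor.\tag{3}$$

**Lemma 4.** If $4(m+2)r^2\le k$, then the output satisfies (2) with probability at most $0.03$.

*Proof.* **Step 1: Fix the coins.** A worker's number of informative queries in a cell is binomial with mean at most $2$, so it exceeds $r$ with probability at most $2^r/r!$. There are at most $k$ cells. With probability at least $0.99$, no worker has more than $r$ informative queries in any cell. Fix oracle coins with this property, and fix the shared string. Only $U$ remains random.

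Follow the run in chronological order. For each informative query $x$, expose $x$ forward and then backward. Treat $e$ in the same way in an extra first window, and the output $\hat x$ in an extra last window. The revealed data always determine the entire history, so this is a valid exposure.

Let $\mathcal W_w$ be the orthogonal complement of the domain before window $w$ within the domain after it. Put $K_w=P_{\mathcal W_w}U|_{\mathcal W_w}$. Both objects depend on the set of queries in the window, and not on their order.

**Step 2: Each window contains only short chains.** Condition on the data revealed before window $w$, and fix a string $\pi$ of $\lfloor d/(10^4r^2)\rfloor$ bits. Consider the hypothetical window in which the successive broadcasts are read from $\pi$. The last broadcast of a window affects none of that window's queries. Hence the actual queries equal the hypothetical ones for some $\pi$.

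For a fixed $\pi$, a worker's queries depend only on its own answers. We may therefore expose the first informative queries of all workers together, then the second ones, and so on. This takes at most $2r$ batches. Apply Lemma 2 with $\eta=1/(4r)$. Since $K_0^{2r}=0$, the $2r$-th power of the hypothetical operator has norm at most $1/2$.

Now take a union bound over $\pi$. The failure probability is at most
$$2^{d/(10^4r^2)}\cdot2\cdot81^Qe^{-d/(4096r^2)}\le\frac1{100k},$$
because $r^2\le k$ and $d\ge Cnk^4$. The two extra windows satisfy the same bound, with no string needed. Put $R=2r^2$. With probability at least $0.99$,
$$\|K_w^R\|\le2^{-r}\quad\text{for all windows }w.\tag{4}$$

**Step 3: Chains cannot return to a block they have left.** Let $\mathcal D$ be the domain after the last window. It contains $e$ and $\hat x$. Continue the chronological exposure with the forward queries $U^je$ and $U^j\hat x$ for $1\le j<k$. The total dimension stays at most $Q$.

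Apply Lemma 2 to this entire exposure with $\eta=10^{-3}k^{-3/2}$. With probability at least $0.99$, we obtain operators $K$ and $K_0$ as in that lemma.

Split $\mathcal W_w=\mathcal B_w\oplus\mathcal F_w$ according to its backward and forward batches. Each of these at most $2(m+2)$ blocks is an interval in the order $\prec$, so $K_0$ is block triangular. The compression of $K_0$ to $\mathcal W_w$ is block triangular as well, and it is within $\eta$ of $K_w$. By (4), the $R$-th power of each diagonal block has norm at most $\gamma=2^{-r}+R\eta$.

Take a vector of norm at most $1$ supported on the blocks from the $j$-th onward. After applying $K_0^R$, its component in the $j$-th block has norm at most $\gamma$, and the rest lies in later blocks. The additional batches come last in $\prec$, so their span is invariant under $K_0$ and orthogonal to $\mathcal D$. We pass through all blocks in this way. Since $2(m+2)R\le k$, we obtain
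$$\|P_{\mathcal D}K_0^kP_{\mathcal D}\|\le2(m+2)\gamma\le k2^{-r}+k\eta.$$

Thanks to the additional queries, $\langle\hat x,U^ke\rangle=\langle\hat x,K^ke\rangle$ and $\langle e,U^k\hat x\rangle=\langle e,K^k\hat x\rangle$. For large $C_1$, both have absolute value at most
$$(k2^{-r}+2k\eta)\|\hat x\|\le\frac{3\|\hat x\|}{1000\sqrt k}.$$
So (2) fails. ∎

### A.4 Proof of Theorem 1

A correct algorithm succeeds with probability at least $2/3$ for each good $U$. By Lemma 3, its output satisfies (2) with probability at least $0.66$. Lemma 4 then forces
$$m>\frac k{4r^2}-2.\tag{5}$$

For (b), choose $k=\lfloor\min\{s/(2^{23}r^2),\sqrt\kappa/2^9\}\rfloor$. The hypotheses give $k\ge24r^2$. Moreover $pT\le2^{19}k^2/s\le k/(16r^2)$. By (3) and (5),
$$\frac{10^4r^2M}d\ge\frac k{4r^2}-3-\frac k{16r^2}\ge\frac k{16r^2}.$$
This proves (b).

For (a), choose $k=\lfloor\sqrt\kappa/2^9\rfloor$. Since $m\le T$, (5) gives $T\ge c\sqrt\kappa/\Lambda^2$.

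For the term $S/n$, use the two functions $\frac\mu2\|x\mp2\sqrt{\epsilon/\mu}\,e\|^2$ with gradient noise $\mathcal N(0,\sigma^2)e$. Their sets of $\epsilon$-solutions are disjoint. The laws of the complete histories have Kullback–Leibler divergence at most $8nT/S$. Correctness requires total variation distance at least $1/3$, so Pinsker's inequality gives $T\ge S/(36n)$. ∎

### A.5 Proof of Proposition 1

Let $k=\lfloor\sqrt\kappa/9\rfloor$, $\ell=16\mu k^2$ and $a^2=\epsilon/(2\mu k)$. Let $\psi$ be the scalar Huber function with curvature $\ell$ and threshold $a/k$. With the convention $[x]_0=a$, set
$$f(x)=\frac\mu2\|x\|^2+\sum_{j=1}^{4k}\psi([x]_{j-1}-[x]_j).$$
Its smoothness constant is at most $\mu+4\ell\le L$. The point with $[x]_j=a(1-j/(4k))_+$ shows that $f^\star\le2\epsilon$, so $\|x^\star\|^2\le\Delta_x$. If $[x]_k=0$, Jensen's inequality gives $f(x)\ge k\psi(a/k)=4\epsilon$.

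Let $j$ be the last nonzero coordinate of a query, with $j=0$ at the origin. The gradient vanishes beyond coordinate $j+1$, and the square of that coordinate is at most $(\ell a/k)^2=128k\mu\epsilon$. The oracle multiplies this coordinate by $z/p$, where $z\sim\mathrm{Bernoulli}(p)$ and $p=\min\{1,128k/S\}$. It satisfies Assumption 2.

Use windows of $\lceil\min\{1/p,\rho\}\rceil$ rounds. With probability at least $0.9$, each of the first $k$ windows has at most $r$ successful transmissions and at most $r$ successful oracle coins per worker.

A zero-respecting algorithm uses only coordinates that have appeared in its oracle answers or received messages. Between transmissions, the largest such coordinate therefore grows by at most $r$. It grows by at most $r(r+1)$ per window. Reaching coordinate $k$ takes at least $ck\min\{1/p,\rho\}/r^2$ rounds. ∎

## Appendix B: Upper Bounds

### B.1 Proof of Lemma 1

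The map $(z,t)\mapsto(z,t/\phi(z-a_i))$ sends $\Pi_i$ to a Poisson process of intensity $\phi(z-a_i)\,dz\,dt$. Hence $Z_i\sim\mathcal N(a_i,s\vartheta I)$, and $t_i/\phi(Z_i-a_i)$ is an independent exponential variable of mean $1$. The processes $\Pi_i$ are independent, which proves (a).

Under the hypothesis of (b), $\|a_i-m_j\|^2\le q_is\vartheta$. Therefore
$$\mathbb E\frac{t_i}{\phi(Z_i-m_j)}=\int\frac{\phi(z-a_i)^2}{\phi(z-m_j)}\,dz=e^{\|a_i-m_j\|^2/(s\vartheta)}\le e^{q_i}.$$
By Markov's inequality, the selected point fails worker $j$'s threshold with probability at most $\delta$. The expected number of points that pass the threshold is $e^{q_i}/\delta$. So a wrong point passes and has the announced prefix with probability at most $\delta$. A union bound over $i$ and $j$ gives the error probability.

The bound on the length follows from $q_i\le1+(\|a_i-a^\circ\|+18\sqrt V)^2/(s\vartheta)$. ∎

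### B.2 One Stage

We analyze the *ideal run*, in which every worker is handed the selected points $Z_i$. By Lemma 1(a), each call then returns the average input plus fresh $\mathcal N(0,\vartheta I)$ noise.

**Lemma 5.** For sufficiently small $c_0$, if $\mathbb Ef(x_{\rm in})-f^\star\le\Delta$, then the ideal run with parameters (1) satisfies $\mathbb Ef(\bar x)-f^\star\le(1-\frac1{40J})\Delta$.

*Proof.* The symbol $\lesssim$ hides universal constants that do not depend on $c_0$. Let $g_t$ and $\tilde g_t$ be the averages of the batch gradients over the $s$ workers. Their conditional variances are at most $\varsigma^2=\sigma^2/(sb)$. Put $\alpha=JLh^2$. The parameter choices give
$$N\alpha^2\lesssim c_0/J^2,\qquad Nh^2J^2\varsigma^2\lesssim c_0\Delta/J.\tag{6}$$
In particular, we may assume $\alpha\le1$.

Let $F(x)=\mathbb Ef(x+h\xi)$ with $\xi\sim\mathcal N(0,\vartheta I)$. This function is infinitely differentiable, $L$-smooth and $\mu$-strongly convex. It satisfies
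$$0\le F-f\le Lh^2\theta/2,\qquad\|\nabla F-\nabla f\|\le Lh\sqrt\theta.$$
Write $x_F$ for its minimizer and $F^\star$ for its minimum.

**Step 1: Hidden momenta.** Let $\xi_I$ be the noise in $W_I$, and let $\xi_t'$ be the noise in $D_t$. By the *seeds* we mean $x_{\rm in}$, the oracle seeds, and all $\tau_t$ and $\xi'_t$. The $\xi_I$ are independent of each other, of the seeds and of $x_0$.

For a node $I$ that is not a leaf, define
$$p_t^I=\xi_I-h\sum_{r\in I,\ r<t}g_r.$$
For a leaf $\{r\}$, put $p_t^{\{r\}}=\xi_{\{r\}}$ while $t\le r$. Its value after step $r$ is specified in Step 2 and does not change afterwards. Let $u_t=\sum_{I\ni t}p_t^I$.

Each $r<t$ lies in $I^-$ for exactly one node $I\ni t$, and then exactly $\mathrm{dep}(I)$ nodes contain both $r$ and $t$. Consequently
$$v_t=u_t-\tfrac{hJ}2\tilde g_t,\qquad y_t=Y(\tau_th)+h\xi_t',\qquad\text{where }Y(\lambda)=x_t+\lambda u_t-\tfrac{J\lambda^2}2\tilde g_t.$$
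The state is $z_t=(x_t,(p_t^I)_I)$, and its energy is $H(z)=F(x)+\frac12\sum_I\|p^I\|^2$. Call a node *active* at time $t<N$ if it contains $t$. At time $N$, only the root is active. Define
$$A_t=\mathbb EF(x_t)-F^\star,\qquad \mathcal K_t=\tfrac14\,\mathbb E\sum_{I\text{ active}}\|p_t^I\|^2,\qquad\mathcal E_t=A_t+\mathcal K_t.$$
Then $\mathbb E\|u_t\|^2\le4J\mathcal K_t$. All second moments below are finite, by induction on $t$.

**Step 2: One step nearly preserves energy and volume.** Fix the seeds. We compare step $t$ with the flow
$$\dot x=\sum_{I\ni t}p^I,\qquad\dot p^I=-\nabla F(x)\quad(I\ni t).\tag{7}$$
This flow preserves $H$ and Lebesgue measure. Its position $X(\lambda)$ satisfies $\ddot X=-J\nabla F(X)$.

For a start at $x_t$ with velocity $u$, put $\Psi(u)=(X(h)-x_t)/h$. The matrix $Z=\partial X/\partial u$ solves $\ddot Z=-J\nabla^2F(X)Z$ with $Z(0)=0$ and $\dot Z(0)=I$. Since $\alpha\le1$, we have $\|Z(\lambda)\|\le2\lambda$ on $[0,h]$, and hence $\|D\Psi-I\|\le\alpha/3$. So $\Psi$ is a diffeomorphism with $\|D\Psi^{-1}-I\|\le\alpha/2$.

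Set $e=\Psi^{-1}(v_t)-u_t$. From now on, $X$ denotes the trajectory with initial velocity $u_t+e$, so that $X(h)=x_{t+1}$. Define
$$\bar G=\frac1h\int_0^h\nabla F(X(\lambda))\,d\lambda,\qquad\nu=g_t-\bar G,\qquad\gamma=\max_{0\le\lambda\le h}\|\nabla F(X(\lambda))-\tilde g_t\|.$$
The function $X-Y$ vanishes at $0$ and at $h$. Its initial derivative is $e$, and its second derivative has norm at most $J\gamma$. Therefore
$$\|e\|\le hJ\gamma/2,\qquad\max_\lambda\|X(\lambda)-Y(\lambda)\|\le h^2J\gamma/8.\tag{8}$$
By smoothness,
$$\gamma\le\|\tilde g_t-\nabla F(x_t)\|+Lh\|u_t\|+\tfrac\alpha2\|\tilde g_t\|+\tfrac\alpha8\gamma,$$
$$\|\nu\|\le\|g_t-\nabla f(y_t)\|+Lh(\|\xi_t'\|+\sqrt\theta)+3\gamma.$$
Take full expectations and use $\|\nabla F\|^2\le2L(F-F^\star)$. This gives
$$\mathbb E\gamma^2+\mathbb E\|\nu\|^2\lesssim\Gamma_t:=\varsigma^2+L\alpha(\mathcal E_t+\theta).\tag{9}$$

We now write $z_t\mapsto z_{t+1}$ as a composition of three bijections.

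*(i) Add $e$ to the leaf momentum $\xi=p_t^{\{t\}}$.* With the other coordinates fixed, this is a diffeomorphism in $\xi$. Its Jacobian is $\mathcal J_t=\det(I+D_\xi e)$, where $\|D_\xi e\|\le\alpha/2$. The power series of the logarithm gives
$$\ln\mathcal J_t\ge\operatorname{tr}D_\xi e-d\alpha^2/4.$$
The energy changes by $\langle\xi,e\rangle+\frac12\|e\|^2$. Earlier steps never used $\xi$, so Gaussian integration by parts gives $\mathbb E\langle\xi,e\rangle=\vartheta\,\mathbb E\operatorname{tr}D_\xi e$. The expected energy change minus $\vartheta\,\mathbb E\ln\mathcal J_t$ is thus at most
$$\tfrac12\mathbb E\|e\|^2+\theta\alpha^2/4\lesssim h^2J^2\Gamma_t.$$

*(ii) Follow the flow (7) for time $h$.* This moves the position to $x_{t+1}$ and subtracts $h\bar G$ from each active momentum. Energy and volume are unchanged.

*(iii) Subtract $h\nu$ from each of the $J-1$ active momenta that are not leaves, and add $(J-1)h\n\nu$ to the leaf.* The momenta that are not leaves now equal $p^I_{t+1}$, and we take the new leaf value as the definition of $p_{t+1}^{\{t\}}$. This map fixes the position and the total velocity $\sum_{I\ni t}p^I$. Those two vectors determine the trajectory $X$, and hence they determine $x_t$, $v_t$, $y_t$ and $\nu$. So the map is a measurable shear, and it preserves Lebesgue measure.

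Its energy change is
$$-h\langle\nu,w\rangle+\tfrac12h^2J(J-1)\|\nu\|^2,\qquad w=u_t-J\xi-(J-1)e.$$
The vector $w$ is determined before $\tau_t$, $\xi_t'$ and the seeds of $g_t$ are drawn. Averaging over these gives
$$\mathbb E[g_t\mid\text{past}]=\frac1h\int_0^h\nabla F(Y(\lambda))\,d\lambda.\tag{10}$$
By (8), $\|\mathbb E[\nu\mid\text{past}]\|\le\alpha\gamma/8$. Hence
$$|h\,\mathbb E\langle\nu,w\rangle|\le h^2J^2\mathbb E\gamma^2+\alpha^2J^{-2}\mathbb E\|w\|^2\lesssim h^2J^2\Gamma_t.$$

Adding the three contributions, we obtain
$$\mathbb E\big[H(z_{t+1})-H(z_t)-\vartheta\ln\mathcal J_t\big]\lesssim h^2J^2\Gamma_t=h^2J^2\varsigma^2+J\alpha^2(\mathcal E_t+\theta).\tag{11}$$

**Step 3: The noise releases little energy.** Given the seeds, let $q_0$ be the Gaussian density of $z_0$. Let $q$ be the product density under which $x\sim\mathcal N(x_F,100J\vartheta I/\mu)$, the momenta active at time $t$ are $\mathcal N(0,2\vartheta I)$, and the other momenta are $\mathcal N(0,\vartheta I)$.

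Changing variables through the maps of Step 2 gives
$$\mathbb E\Big[\frac{q(z_t)}{q_0(z_0)}\prod_{r<t}\mathcal J_r\Big]=1.$$
By Jensen's inequality, the logarithm of the expression in brackets has nonpositive expectation. Write out the two densities and multiply by $\vartheta$. The normalizing constants contribute at most
$$\frac\theta2\Big(\ln\frac{100J}{\mu h^2}+J\ln2\Big)\lesssim J\theta.$$
Using $\frac\mu2\mathbb E\|x_t-x_F\|^2\le A_t$, we obtain
$$\mathcal K_t\le\frac12\mathbb E\sum_I\big(\|p_t^I\|^2-\|p_0^I\|^2\big)-\vartheta\sum_{r<t}\mathbb E\ln\mathcal J_r+\frac{A_t}{100J}+CJ\theta.$$
Add $A_t$ to both sides and apply (11). Since $A_0\le\Delta+Lh^2\theta$,
$$\Big(1-\frac1{100J}\Big)\mathcal E_t\le\Delta+CJ\theta+C\sum_{r<t}\big(h^2J^2\varsigma^2+J\alpha^2(\mathcal E_r+\theta)\big).$$
If $\mathcal E_r\le2\Delta$ for all $r<t$, then by (6) the right side is at most $(1+Cc_0/J)\Delta$. For small $c_0$, induction gives
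$$\mathcal E_t\le\Big(1+\frac1{32J}\Big)\Delta\qquad(0\le t\le N).\tag{12}$$

**Step 4: Convexity forces progress.** Let $P_t$ be the momentum of the root, so that $P_{t+1}=P_t-hg_t$. Then
$$\langle x_{t+1}-x_F,P_{t+1}\rangle-\langle x_t-x_F,P_t\rangle=h\langle v_t,P_{t+1}\rangle-h\langle g_t,x_t-x_F\rangle.\tag{13}$$
By (6), (9) and (12), we have $h^2J^2\,\mathbb E(\|g_t\|^2+\|\tilde g_t\|^2)\lesssim\sqrt{c_0}\,\Delta$. It follows that
$$\mathbb E\langle v_t,P_{t+1}\rangle\le\mathbb E\|u_t\|^2+\mathbb E\|P_t\|^2+C\sqrt{c_0}\,\Delta\le8J\mathcal K_t+C\sqrt{c_0}\,\Delta.$$
For every $y$, convexity and smoothness give
$$\langle\nabla F(y),x_t-x_F\rangle\ge F(x_t)-F^\star-\frac L2\|x_t-y\|^2.$$
Together with (10), this yields $\mathbb E\langle g_t,x_t-x_F\rangle\ge A_t-C\sqrt{c_0}\,\Delta$. Finally,
$$|\mathbb E\langle x_t-x_F,P_t\rangle|\le\sqrt{2/\mu}\,\mathcal E_t\le1.5\,\Delta/\sqrt\mu.$$

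Sum (13) over $t<N$ and divide by $Nh=12/\sqrt\mu$. For small $c_0$, the time averages satisfy
$$\bar A\le8J\bar{\mathcal K}+\Delta/2.$$
By (12), $\bar{\mathcal K}\le(1+\frac1{32J})\Delta-\bar A$. Therefore
$$\bar A\le\frac{8J+3/4}{8J+1}\,\Delta\le\Big(1-\frac1{34J}\Big)\Delta.$$
Since $\mathbb Ef(\bar x)-f^\star\le\bar A+Lh^2\theta/2$, the lemma follows. ∎

### B.3 Proof of Theorem 2

There are $\tilde O(1)$ stages. By Lemma 5 and Markov's inequality, the ideal run returns an $\epsilon$-solution with probability at least $0.9$.

**Decoding.** Each stage makes fewer than $3N$ calls. Let $\delta=1/(30s^2N_{\rm call})$, where $N_{\rm call}$ is the total number of calls.

For a given call, let $a^\circ$ be the input formed with exact gradients in place of batch gradients. An input combines at most $2|I|$ batch gradients, with coefficients of size at most $hJ$. Their errors are martingale differences, so $\mathbb E\|a_i-a^\circ\|^2\le V$.

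The spare samples do not affect the ideal trajectory. Given that trajectory, the spare copies are independent, and each lies within $2\sqrt V$ of $a^\circ$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so, except with probability $\delta$. In that case the selection rule gives $\|m_i-a^\circ\|\le6\sqrt V$.

By Lemma 1(b) and a union bound, all side information is accurate and all decoding is correct with probability at least $0.9$. On this event the real run equals the ideal run.

**Bits.** Each level of the tree has total length $N$. In one stage, the values $V$ therefore sum to
$$2(J+1)Nh^2J^2\sigma^2/b=O(s\Delta).$$
Since $\vartheta=c_0\Delta/(dJ^2)$, Lemma 1(b) bounds the expected length of all label prefixes in the stage, restricted to the event of accurate side information, by
$$O\big(sN\ln(1/\delta)+sdJ^2\big).$$
Let $M_0$ be ten times the sum of these bounds over all stages. The algorithm aborts if the prefixes would exceed $M_0$ bits, which adds at most $0.1$ to the failure probability. Each $q_i$, or an abort signal, is announced in a field of $O(\log M_0)$ bits. Thus $M=\tilde O(s(d+N))$, and the success probability is at least $0.7$.

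**Rounds.** Each worker makes $O(Nb\ln(1/\delta))=\tilde O(N+S/s)$ queries per stage. Each call consists of two concatenations whose lengths are publicly known. Communication therefore takes at most $2N_{\rm call}+M/B$ rounds. ∎

### B.4 The Two Baselines

We use the following result of Ghadimi and Lan [26]. Let $f$ be $L$-smooth and $\mu$-strongly convex on a closed convex set, with initial gap at most $\Delta_0$ and an unbiased gradient oracle of variance at most $\varsigma^2$. Multi-stage accelerated stochastic approximation reaches expected gap $\epsilon$ with
$$O\Big(\sqrt\kappa\,\ln\Big(2+\frac{\Delta_0}\epsilon\Big)+\frac{\varsigma^2}{\mu\epsilon}\Big)$$
queries, all inside the set. We apply it on the ball $\|x\|^2\le\Delta_x$ with accuracy $\epsilon/10$.

A single worker needs $\tilde O(\sqrt\kappa+S)$ rounds and no communication.

For large-batch training, each worker averages $1+\lceil S/(n\sqrt\kappa)\rceil$ answers and rounds the result, without bias, to the grid $\sqrt{\mu\epsilon/d}\,\mathbb Z^d$. The average over workers has variance $O(\sqrt\kappa\,\mu\epsilon)$, so $\tilde O(\sqrt\kappa)$ steps suffice. True gradients on the ball have norm at most $2L\sqrt{\Delta_x}$. By Chebyshev's inequality, all rounded coordinates fit into $\tilde O(1)$ bits with probability at least $0.9$.

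All-reduce sums each binary digit in a field of $\lceil\log_2(n+1)\rceil$ bits. The method uses $\tilde O(d\sqrt\kappa)$ bits and $\tilde O(S/n+\rho\sqrt\kappa)$ rounds. ∎
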